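# A Sharp Worst-Case Step-Size Threshold for Auxiliary-Loss-Free Load Balancing with Fixed Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Mixture-of-Experts layers are often balanced by DeepSeek's auxiliary-loss-free (ALF-LB) rule, which moves each expert's routing bias by a step $u$ against the sign of its load error. For fixed scores and $E$ experts, Han and Zhong (2025) proved that all loads end within $E-1$ of their target when $u$ is below a separation constant $\bar u$. We determine how far this guarantee can be improved. The deciding quantity is the margin $\rho$ of the optimal balanced assignment.

First, for fixed scores and $u\le\rho$, the rule reaches that assignment exactly in fewer than $2E^2/u$ iterations. Second, this threshold is sharp in the worst case. For every $\varepsilon\in(0,1)$, among fixed-score instances with both $u<\bar u$ and $u\le(1+\varepsilon)\rho$: (i) the best possible band is exactly $E-2$, (ii) exact balance may take $2^{\Omega(E)}$ iterations to arrive, and (iii) it is PSPACE-hard to distinguish eventual exact balance from an error of at least $E-E^\varepsilon$ at every iteration.

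Finally, we consider random scores. For one large frozen batch of independent scores with bounded, expert-specific densities, every $u<\bar u$ gives exact balance with high probability. For fresh i.i.d. batches whose scores may be dependent across experts, predicting the imbalance at an iteration specified in binary is PSPACE-hard.

## 1 Introduction: The Limits of Sign-Based Load Balancing

A sparse Mixture-of-Experts (s-MoE) layer sends each token to a few of its experts. Uneven routing leaves some hardware idle while other hardware holds up the layer. The ALF-LB procedure of Wang et al. (2024), used in DeepSeek-V3 (DeepSeek-AI, 2024), corrects this with one bias per expert and one sign update per batch.

With frozen scores, the procedure is a dual method for an assignment problem that is solvable in polynomial time. One might therefore expect its long-run behavior to be easy to describe. We show that this is true up to an explicit step-size. Slightly above that step-size, the procedure can carry out arbitrary polynomial-space computations.

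### 1.1 Top-K Routing and DeepSeek's Sign Rule

There are $T$ tokens and $E$ experts, and each token uses $K$ experts, where $1\le K<E$. The target load $L=KT/E$ is an integer. Token $i$ has a score $\gamma_{ik}\in(0,1)$ for expert $k$. A row of scores that sums to one is a *softmax row*, since it is the softmax of its logarithms.

At a bias vector $p\in\mathbb R^E$, token $i$ selects the $K$ experts with the largest *shifted scores* $\gamma_{ik}+p_k$. Ties go to the smaller index. The *load* $A_k(p)$ is the number of tokens that select $k$. Writing $A^{(n)}=A(p^{(n)})$, ALF-LB is the iteration

$$
p^{(0)}=0,\qquad p_k^{(n+1)}=p_k^{(n)}+u\operatorname{Sign}\big(L-A_k^{(n)}\big),\tag{1}
$$

where $u>0$ and $\operatorname{Sign}(0)=0$. We measure imbalance by

$$
\Delta^{(n)}:=\max_k\big|A_k^{(n)}-L\big|,
$$

and call $\Delta^{(n)}=0$ *exact balance*. With fixed scores, exact balance is permanent once reached.

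### 1.2 Guarantees for ALF-LB: Background and Related Work

The closest earlier result is due to Han and Zhong (2025, Theorems 9 and 11). They define

$$
\bar u:=\tfrac12\min_{k\ne\ell}\ \min_{i\ne j}\big|(\gamma_{ik}-\gamma_{i\ell})-(\gamma_{jk}-\gamma_{j\ell})\big|.
$$

For fixed scores without ties and $u<\bar u$, they prove that $\Delta^{(n)}\le E-1$ for all large $n$. They give no lower bound and no condition for exact balance. For random scores, they replace the sign rule by a linear update with decreasing steps and prove logarithmic regret.

Neitemeier et al. (2026) describe the optimal biases by difference constraints and note that the optimal balanced assignment is generically unique. Hernanz (2026) observes that the biases in (1) never differ by more than $1+2u$. Hou and Yurtsever (2026) and Jin et al. (2026) treat (1) as a feedback controller and propose replacements for its fixed step. We know of no earlier improvement of the band $E-1$.

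### 1.3 Contributions and Organization of Paper

Section 2 defines the margin $\rho$. Section 3 proves the upper bounds for fixed scores: $u\le\rho$ gives exact balance within $2E^2/u$ iterations (Theorem 5), and $u<\bar u$ gives the band $E-2$ (Proposition 6).

Section 4 contains the main lower bounds. All of them use fixed softmax rows with $u<\bar u$ and $u\le(1+\varepsilon)\rho$. The band $E-2$ is attained (Theorem 8). Exact balance can take exponentially long (Theorem 10). It is PSPACE-hard to tell whether the imbalance eventually vanishes or always stays at least $E-E^\varepsilon$ (Theorem 11). Thus efficiently computed, instance-specific bounds cannot always do much better than Han and Zhong's, even where the true band is zero, unless $\mathrm P=\mathrm{PSPACE}$.

Section 5 treats random scores. A large frozen batch of independent scores with bounded, expert-specific densities has $\bar u\le\rho$ with high probability (Theorem 13). If scores may be dependent across experts, long-horizon prediction stays PSPACE-hard even when every batch is freshly sampled (Theorem 15).

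Our lower bounds are worst-case constructions. We do not claim that trained routers produce them.

#### 1.3.1 Auctions and Hard Dynamics: Connections and Related Works

Our convergence proof uses the lattice structure of assignment prices (Shapley and Shubik, 1971). Comparing prices with an extremal equilibrium is standard for ascending auctions (Demange et al., 1986), and small increments are known to make auctions exact (Bertsekas, 1992). Rule (1) moves biases up and down simultaneously, so it can overshoot, and it needs a different progress argument.

PSPACE-hardness is known for predicting the simplex method (Fearnley and Savani, 2015), online gradient descent (Chatziafratis et al., 2019), and block-sequential majority networks (Goles et al., 2016). Following this literature, we reduce from circuit iteration. Section 4 simulates a variant of the networks of McCulloch and Pitts (1943). Section 5 uses dual-rail logic (Goldschlager, 1977) and encodes bits by timing, an idea familiar from race logic (Madhavan et al., 2014). Its dynamics resemble chip-firing, which Goles and Margenstern (1997) showed to be universal. The work here lies in obtaining such behavior from Top-$K$ routing, where every token gained by one expert is lost by another.

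## 2 The Margin of the Balanced Assignment Problem

An *assignment* $\alpha$ gives each token $i$ a set $\alpha(i)$ of $K$ experts. It is *balanced* if each expert lies in exactly $L$ sets. Its *value* is $\sum_i\sum_{k\in\alpha(i)}\gamma_{ik}$. Its *slacks* at a bias vector $q$ are

$$
\sigma_{ik\ell}(q):=(\gamma_{ik}+q_k)-(\gamma_{i\ell}+q_\ell),\qquad k\in\alpha(i),\ \ell\notin\alpha(i).
$$

The **margin** of the score matrix is

$$
\rho:=\max_{\alpha\text{ balanced}}\ \max_{q\in\mathbb R^E}\ \min_{i,k,\ell}\ \sigma_{ik\ell}(q).\tag{2}
$$

For balanced $\alpha$, the sum of all slacks does not depend on $q$, because $L(E-K)=(T-L)K$. The maximum over $q$ is therefore a bounded linear program and is attained.

Suppose $\rho>0$ and $(\alpha^*,q^*)$ attains (2). Then $\alpha^*$ uniquely maximizes the total shifted score at $q^*$. The biases add the same amount to every balanced assignment, so $\alpha^*$ is the unique optimal balanced assignment. The following standard argument gives a converse.

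**Lemma 1. (Margin from the Optimality Gap)** *Let $\delta\ge0$ be the difference in value between an optimal balanced assignment and the best other balanced assignment. Then $\rho\ge\delta/E$.*

*Proof.* Let $\alpha$ be optimal. For each $i$, $k\in\alpha(i)$ and $\ell\notin\alpha(i)$, draw an arc from $k$ to $\ell$ of weight $\gamma_{ik}-\gamma_{i\ell}$. It represents token $i$ exchanging $k$ for $\ell$.

Performing the exchanges along a simple cycle gives another balanced assignment. So the cycle has weight at least $\delta$, and it has at most $E$ arcs. Subtracting $\delta/E$ from each weight therefore creates no negative cycle. Shortest-path distances from an added source then give a vector $q$ with $q_\ell-q_k\le\gamma_{ik}-\gamma_{i\ell}-\delta/E$ on every arc. ∎

## 3 Convergence Analysis for the Deterministic Case

### 3.1 Section Assumptions

In this section the scores are **fixed** numbers in $(0,1)$. The iterates lie on the grid $u\mathbb Z^E$.

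We may assume that no token has tied shifted scores at any grid point. To see this, replace $\gamma_{ik}$ by $\gamma_{ik}-\eta k$ for a small $\eta>0$. On the grid, this preserves every strict comparison and resolves each tie in favor of the smaller index. It changes neither $\rho$ nor $\bar u$.

### 3.2 Exact Balance Below the Margin

Assume throughout this subsection that $u\le\rho$, and let $(\alpha^*,q^*)$ attain (2). All slacks refer to $\alpha^*$. Define

$$
Q:=\{q\in u\mathbb Z^E:\text{ every slack at }q\text{ is positive}\}.
$$

At any point of $Q$, the routing is $\alpha^*$.

**Lemma 2. (Balancing Grid Points)** *The set $Q$ is nonempty. It is closed under coordinatewise minima and under adding integer multiples of $u\mathbf 1$. Every $q\in Q$ satisfies $\max_kq_k-\min_kq_k<2$.*

*Proof.* Rounding $q^*$ down to the grid lowers each slack by less than $u\le\rho$, so $Q\neq\emptyset$. The closure properties hold because each constraint has the form $q_k-q_\ell>c$.

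Let $k$ maximize and $\ell$ minimize the coordinates of $q\in Q$. Since $L<T$, some token omits $k$. Its $K$ selected experts, together with $k$, are $K+1$ experts with bias above $q_k-1$. Since $L>0$, some token selects $\ell$. Its omitted experts, together with $\ell$, are $E-K+1$ experts with bias below $q_\ell+1$. The two sets intersect, so $q_k-q_\ell<2$. ∎

Although the iterates can overshoot, they cannot cross a point of $Q$ that bounds them.

**Lemma 3. (Barriers)** *Let $q\in Q$.*

*a. If $p\le q$ and $p_k=q_k$, then at $p$ every token $i$ with $k\in\alpha^*(i)$ selects $k$.*

*b. If $p^{(n)}\le q$, then $p^{(n+1)}\le q$. If $p^{(n)}\ge q$, then $p^{(n+1)}\ge q$.*

*Proof.* In (a), expert $k$ still outranks all $E-K$ experts outside $\alpha^*(i)$, so it is selected.

Suppose $p^{(n)}\le q$. An expert with $p^{(n)}_k=q_k$ has load at least $L$ by (a), so its bias does not rise. Every other coordinate is at least $u$ below $q_k$. Hence $p^{(n+1)}\le q$.

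Suppose $p^{(n)}\ge q$ and $p_k^{(n)}=q_k$. Each token $i$ with $k\notin\alpha^*(i)$ ranks all of $\alpha^*(i)$ above $k$. So $A_k^{(n)}\le L$ and the bias does not fall. Every other coordinate is at least $u$ above $q_k$. ∎

By Lemma 2, the set $\{q\in Q:q\ge p^{(n)}\}$ has a least element, which we call $q^{(n)}$. Lemma 3b gives $q^{(n+1)}\le q^{(n)}$. The key step is that this envelope cannot stall.

**Lemma 4. (Progress of the Envelope)** *If $p^{(n)}\notin Q$, then $q^{(n+E)}\ne q^{(n)}$.*

*Proof.* Suppose instead that $q^{(n)}=\dots=q^{(n+E)}=q$. Draw an arc $\ell\to k$ whenever $\sigma_{ik\ell}(q)<u$ for some $i$. Around a directed cycle the biases cancel, so the average slack would be the same at $q$ as at $q^*$, where it is at least $\rho\ge u$. The graph is therefore acyclic. Order the experts so that all arcs point forward.

Call $k$ *low* at time $t$ if $p_k^{(t)}<q_k$. Some expert is low at time $n$, because $p^{(n)}\ne q$. Let $n\le t<n+E$, and let $k$ be the first low expert at time $t$.

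Lowering $q_k$ by $u$ gives a grid point that still dominates $p^{(t)}$. By minimality of $q$, that point is outside $Q$. As there are no ties, some token $i$ with $k\in\alpha^*(i)$ has a slack $\sigma_{ik\ell}(q)<u$. For this token, choose $\ell\notin\alpha^*(i)$ to maximize $\gamma_{i\ell}+q_\ell$. Then $\ell\to k$ is an arc. So $\ell$ precedes $k$, and $p_\ell^{(t)}=q_\ell$.

At $p^{(t)}$, token $i$ ranks $\ell$ above the other $E-K-1$ experts outside $\alpha^*(i)$. It also ranks $\ell$ above $k$, because $p_k^{(t)}\le q_k-u$. Thus it selects $\ell$. By Lemma 3a, expert $\ell$ also keeps its $L$ tokens from $\alpha^*$. Hence $\ell$ is overloaded at time $t$ and low at time $t+1$.

The first low expert therefore moves strictly earlier $E$ times in a row. This is impossible with $E$ experts. ∎

**Theorem 5. (Exact Balance)** *For fixed scores and $0<u\le\rho$, iteration (1) reaches the unique optimal balanced assignment in fewer than $2E^2/u$ iterations and stays there.*

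*Proof.* Choose $q\in Q$ with $\min_kq_k=0$, and put $R=\max_kq_k<2$. Then $q-R\mathbf 1\in Q$ and $q-R\mathbf 1\le p^{(0)}\le q$. Lemma 3b gives

$$
q-R\mathbf 1\le p^{(n)}\le q^{(n)}\le q\qquad\text{for all }n.
$$

The nonincreasing integer $\sum_kq_k^{(n)}/u$ can thus drop at most $ER/u$ times. By Lemma 4, it drops in every block of $E$ iterations that starts outside $Q$. So $p^{(n)}\in Q$ for some $n\le E^2R/u$. ∎

### 3.3 Narrowing the Approximate Balance Band

We now drop the assumption $u\le\rho$. The next proof is Han and Zhong's argument with a sharper count. We include it because Section 4 matches its conclusion exactly.

**Proposition 6. (The Band $E-2$)** *For fixed scores and $u<\bar u$, we have $\Delta^{(n)}\le E-2$ for all $n\ge(E-1)\lceil1/(2u)\rceil$.*

*Proof.* Write $s_k=\operatorname{Sign}(L-A_k^{(n)})$. Suppose token $i$ drops $\ell$ and adds $k$ at the next iteration. Then $s_k>s_\ell$ and

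$$
p_\ell^{(n)}-p_k^{(n)}-2u<\gamma_{ik}-\gamma_{i\ell}<p_\ell^{(n)}-p_k^{(n)}.
$$

Since $u<\bar u$, at most one token does this for each pair $(k,\ell)$.

So an overloaded expert gains no tokens and loses at most $E-1$, which leaves it with load at least $L-(E-2)$. The symmetric statement holds for an underloaded expert. A balanced expert gains at most one token per overloaded expert and loses at most one per underloaded expert. These two groups are both empty or both nonempty, so each then has at most $E-2$ members.

It follows that a load within $E-2$ of $L$ stays within $E-2$ of $L$. Also, an initially imbalanced expert is in this band by the first time its sign changes.

Suppose $k$ is overloaded at iterations $0,\dots,n-1$. During this time no difference $p_\ell-p_k$ decreases. At each iteration some $\ell$ is underloaded, and its difference grows by $2u$. Once $p_\ell-p_k\ge1$, every token ranks $\ell$ above $k$, so $\ell$ is overloaded too. Each $\ell$ is therefore underloaded at most $\lceil1/(2u)\rceil$ times, and $n\le(E-1)\lceil1/(2u)\rceil$. An initially underloaded expert is handled symmetrically. ∎

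## 4 Lower Bounds for the Deterministic Case

### 4.1 Section Assumptions

Fix $\varepsilon\in(0,1)$ and a rational $\theta\in[1/(1+\varepsilon),1)$. We call a **fixed-score** instance *admissible* if:

- its scores form softmax rows;
- no token has tied shifted scores at any iteration;
- $u<\bar u$ and $u\le(1+\varepsilon)\rho$.

Such an instance meets Han and Zhong's step-size condition, and it misses the hypothesis of Theorem 5 by a factor of at most $1+\varepsilon$. We allow equal biases, as the initialization $p^{(0)}=0$ requires.

### 4.2 From Oriented Graphs to Score Matrices

Let $G$ be an *oriented graph* on the experts $\{1,\dots,E\}$, meaning that it has no loops and at most one arc between any two experts. Given $z\in\mathbb Z^E$, call an arc $(a,b)$ *active* if $z_a>z_b$. Let $d_k(z)$ be the number of active arcs leaving $k$ minus the number entering $k$. The *graph dynamics* are

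$$
z_k^{(n+1)}=z_k^{(n)}-\operatorname{Sign}\big(d_k(z^{(n)})\big).\tag{3}
$$

**Lemma 7. (Realization)** *Let $E\ge3$, let $G$ have at least one arc, and suppose a run of (3) stays in $\{-1,0,1\}^E$. For every $1\le K<E$ and $0<u\le1/(12E^6)$, there is an admissible instance with $T\le E^3/2$ such that*

$$
A_k^{(n)}-L=d_k(z^{(n)})\qquad\text{for all }k,n.
$$

*For rational $u$, it can be computed from $G$ and $z^{(0)}$ in polynomial time.*

*Proof.* **Tokens.** For each arc $(a,b)$, arrange the experts in a circle with $a$ directly after $b$. Create $E$ tokens whose *home sets* are the $E$ intervals of $K$ consecutive experts on this circle. The interval ending at $b$ omits $a$. We say that its token is *contested* by $(a,b)$, and that the other $E-1$ tokens are uncontested. The home sets form a balanced assignment, and $T\le E\binom E2$.

**Scores.** Set $\lambda_{ia}=\lambda_{ib}=0$ if token $i$ is contested by $(a,b)$. For all other entries, set $\lambda_{ik}=k$ if $k$ is in the home set of $i$, and $\lambda_{ik}=-k$ otherwise. Put $t_i=2ET+i$ and $h_{ik}=4t_i\lambda_{ik}$, with one exception: $h_{ia}=-\theta$ when $i$ is contested by $(a,b)$. Define

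$$
\gamma_{ik}=\frac1E+u\big(h_{ik}+z_k^{(0)}-\mu_i\big),\tag{4}
$$

where $\mu_i$ is the average of $h_{ik}+z_k^{(0)}$ over $k$. Each row sums to one. Moreover,

$$
|h_{ik}+z_k^{(0)}|\le4E(2E+1)T+1\le5E^5,
$$

so $\gamma_{ik}\ge1/E-10E^5u>0$.

**Dynamics.** Let $z\in\{-1,0,1\}^E$ and $p=u(z-z^{(0)})$. Token $i$ ranks the experts by $h_{ik}+z_k$. These numbers are distinct: different values of $\lambda_{ik}$ separate them by at least $4t_i-3$, and a contested pair differs by a noninteger.

Outside a contested pair, they are at least $3$ on the home set and at most $-3$ elsewhere. On a contested pair they are $z_b$ and $z_a-\theta$, both in $(-2,1]$. So each token selects its home set, except that a token contested by $(a,b)$ exchanges $b$ for $a$ exactly when $z_a>z_b$. Therefore $A_k(p)-L=d_k(z)$. Induction gives $p^{(n)}=u(z^{(n)}-z^{(0)})$.

**Margin.** At $q=-uz^{(0)}$, every slack of the home assignment is at least $\theta u$. Hence $u\le(1+\varepsilon)\rho$.

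**Separation.** Fix $k\ne\ell$ and $i\ne j$. Put $\lambda=\lambda_{ik}-\lambda_{i\ell}$ and $\lambda'=\lambda_{jk}-\lambda_{j\ell}$. Both have absolute value at most $2E$. They are not both zero, since at most one token is contested by an arc joining $k$ and $\ell$.

Suppose $t_i\lambda=t_j\lambda'$. Then $\lambda,\lambda'$ are nonzero and have the same sign, so

$$
2ET\,|\lambda-\lambda'|=|j\lambda'-i\lambda|<2ET.
$$

This forces $\lambda=\lambda'$ and then $i=j$, a contradiction. Thus $|t_i\lambda-t_j\lambda'|\ge1$. The gaps $\gamma_{ik}-\gamma_{i\ell}$ and $\gamma_{jk}-\gamma_{j\ell}$ therefore differ by at least $(4-2\theta)u>2u$, which gives $\bar u>u$. ∎

### 4.3 The Optimal Band

**Theorem 8. (Tightness of the Band and the Threshold)** *For every $E\ge3$, $1\le K<E$ and $0<u\le1/(12E^6)$, some admissible instance has $\Delta^{(n)}=E-2$ whenever $n\not\equiv2\pmod3$.*

*Proof.* Choose two experts $a,c$, and let $B$ contain the other $E-2$. Take the arc $(c,a)$ and the arcs $(a,b),(b,c)$ for all $b\in B$. Start from the indicator vector $\mathbf 1_{\{a\}}$. The dynamics (3) cycle through three states:

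| $z$ | $d_a$ | $d_b$ for $b\in B$ | $d_c$ | next $z$ |
|---|---|---|---|---|
| $\mathbf 1_{\{a\}}$ | $E-2$ | $-1$ | $0$ | $\mathbf 1_B$ |
| $\mathbf 1_B$ | $0$ | $1$ | $-(E-2)$ | $\mathbf 1_{\{c\}}$ |
| $\mathbf 1_{\{c\}}$ | $-1$ | $0$ | $1$ | $\mathbf 1_{\{a\}}$ |

Now apply Lemma 7. ∎

So the band in Proposition 6 cannot be narrowed. Likewise, the hypothesis of Theorem 5 cannot be relaxed to $u\le c\rho$ for any constant $c>1$.

### 4.4 Simulating Networks with Expert Loads

A *pulse network* is an oriented graph on a nonempty node set $V$, with a sign $W_{wv}\in\{+1,-1\}$ on each edge $w\to v$. In state $x\in\{0,1\}^V$, node $v$ receives the input $I_v(x)=\sum_{w\to v}W_{wv}x_w$. The update is

$$
x_v^{(n+1)}=1\quad\Longleftrightarrow\quad x_v^{(n)}=0\ \text{ and }\ I_v(x^{(n)})>0.
$$

A run is *clean* if $I_v(x^{(n)})\ge0$ whenever $x_v^{(n)}=0$.

Raising one expert's bias can only take tokens from the others, which pushes their biases up. To obtain negative influence, we pair each node's expert with a mirror expert that moves in the opposite direction.

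**Lemma 9. (Mirror Simulation)** *Consider a clean run of a pulse network, and let $E>2|V|$. There is an oriented graph on $E$ experts with a run of (3) in $\{-1,0,1\}^E$ such that*

- *if $x^{(n)}=0$, then $d(z^{(n)})=0$;*
- *if $x^{(n)}\ne0$, then $\max_kd_k(z^{(n)})\ge E-2|V|$.*

*Proof.* Use two experts $v^+,v^-$ for each node $v$, and $m=E-2|V|$ further *ground* experts. Add the following arcs:

| Object | Arcs |
|---|---|
| node $v$ and ground expert $g$ | $(v^+,g),\ (g,v^-)$ |
| positive edge $w\to v$ | $(w^+,v^+),\ (v^-,w^-)$ |
| negative edge $w\to v$ | $(v^+,w^-),\ (w^+,v^-),\ (v^+,w^+),\ (w^-,v^-)$ |

No pair of experts is used twice. Encode a state $x$ by $z_{v^\pm}=\pm x_v$ and $z_g=0$.

Swapping every $v^+$ with $v^-$ and reversing all arcs preserves both the graph and its set of active arcs. Hence $d_{v^-}=-d_{v^+}$ and $d_g=0$. It remains to compute $d_{v^+}$.

Suppose $x_v=1$. No arc entering $v^+$ is active, while its $m$ arcs to ground experts are. So $d_{v^+}\ge m$, and $z_{v^+}$ returns to $0$.

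Suppose $x_v=0$. The ground arcs of $v^+$ are inactive. The network edges at $v$ contribute to $d_{v^+}$ as follows.

- A positive edge $w\to v$ contributes $-x_w$, through $(w^+,v^+)$.
- A negative edge $w\to v$ contributes $+x_w$, through $(v^+,w^-)$. Its arc $(v^+,w^+)$ is inactive.
- A positive edge $v\to w$ contributes $0$, since $(v^+,w^+)$ is inactive.
- A negative edge $v\to w$ contributes $+x_w$ through $(v^+,w^-)$ and $-x_w$ through $(w^+,v^+)$. These cancel.

Thus $d_{v^+}=-I_v(x)$, which is nonpositive on a clean run. So $z_{v^+}$ becomes $1$ if $I_v(x)>0$ and stays $0$ otherwise.

One step of (3) therefore maps the encoding of $x^{(n)}$ to that of $x^{(n+1)}$. If $x^{(n)}=0$, no arc is active. Otherwise some $d_{v^+}\ge m$. ∎

Our networks will be *rings*. A ring has $J\ge3$ layers, every edge goes from one layer to the next modulo $J$, and $x^{(0)}$ is supported on layer $0$. Then $x^{(n)}$ is supported on layer $n\bmod J$. Only the next layer receives nonzero input, and all of its nodes are currently $0$. In particular, a node whose incoming edges are all positive computes an OR.

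### 4.5 Exponential Delay and Hardness of Improving the Band

**Theorem 10. (Exponential Time to Exact Balance)** *Let $r\ge1$, $E\ge10r+3$, $1\le K<E$ and $0<u\le1/(12E^6)$. Some admissible instance has*

$$
\Delta^{(n)}\ge E-10r-2\quad\text{for all }n<3\cdot2^r-4,
$$

*and is exactly balanced from iteration $3\cdot2^r-4$ on.*

*Proof.* We build a three-layer ring that counts down in binary. Layer $0$ has nodes $y_1,\dots,y_r$, least significant bit first. For each $j$, layer $1$ has a copy $y'_j$ of $y_j$ and two nodes $o_j,o'_j$ that both compute $y_1\vee\dots\vee y_j$. It also has a node $c$ that computes $y_1\vee\dots\vee y_r$. Node $j$ of layer $2$ has input

$$
y'_j+o_{j-1}+c-o_j-o'_j,\tag{5}
$$

with $o_0$ omitted, and has a positive edge back to $y_j$.

Suppose $y\ne0$ has its lowest $1$ in position $j^*$. Then (5) equals $1$ for $j<j^*$, equals $0$ for $j=j^*$, and equals $y_j$ for $j>j^*$. These are the bits of $y-1$. They are nonnegative, so the run is clean.

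Start from $y=2^r-1$. At time $3t+2$, layer $2$ holds $2^r-2-t$. The state is therefore first zero at time $3\cdot2^r-4$. The ring has $5r+1$ nodes, and Lemmas 9 and 7 finish the proof. ∎

For example, with $256$ experts the imbalance can stay at least $54$ for three million iterations and then vanish in one step.

To replace the counter by a general computation, we use the problem **Circuit Iteration**. Its input is a Boolean circuit for a map $F:\{0,1\}^r\to\{0,1\}^r$ with $F(0)=0$, and a string $y$. It asks whether $F^t(y)=0$ for some $t$.

This problem is PSPACE-hard. Encode the configurations of a polynomial-space machine by nonzero strings. Let $F$ advance the machine by one step, send accepting configurations to $0$, and fix rejecting configurations and all invalid strings.

**Theorem 11. (PSPACE-Completeness with a Gap)** *Fix $K\ge1$ and $\varepsilon\in(0,1)$. For rational fixed scores and rational $u$, deciding whether (1) ever reaches exact balance is PSPACE-complete. Moreover, among admissible instances it is PSPACE-hard to distinguish between:*

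*a. $\Delta^{(n)}=0$ for all large $n$;*

*b. $\Delta^{(n)}\ge E-E^\varepsilon$ for all $n$.*

*Proof.* **Membership.** If $p_k-p_\ell\ge1$, then $A_k\ge A_\ell$, so this difference does not grow at the next step. All differences therefore stay below $1+2u$, as Hernanz (2026) observed. The vector $(p_k-p_1)_k$ determines all future loads and takes at most $(2/u+5)^E$ values. Simulating that many iterations with a binary counter decides the question in polynomial space.

**Hardness.** Given $(F,y)$, write $F$ with OR and NOT gates. Insert one-input OR gates so that there are at least three layers and each gate reads only the preceding layer. Layer $0$ holds the inputs, layer $1$ holds copies of them, and the last layer holds the outputs.

Add to layer $1$ a *carrier* node that computes the OR of layer $0$, and copy it through all later layers. Give each OR gate positive edges from its inputs. Give each NOT gate a negative edge from its input and a positive edge from the preceding layer's carrier. Close the ring by a positive edge from each output to the corresponding input. Start with $y$ on layer $0$.

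If layer $0$ holds a nonzero string, each carrier equals $1$ when its layer is reached. All node inputs are then nonnegative, and one pass around the ring applies $F$. If layer $0$ receives the zero string, the whole state is zero from then on. So the run is clean, and it reaches zero exactly when some $F^t(y)=0$.

Let $V$ be the node set, and apply Lemmas 9 and 7 with

$$
E=(2|V|+K)^{\lceil1/\varepsilon\rceil},\qquad u=1/(12E^6).
$$

The instance has polynomial size, and $2|V|\le E^\varepsilon$. It satisfies (a) if some $F^t(y)=0$, and (b) otherwise. ∎

Consider any polynomial-time algorithm that outputs a valid upper bound on $\limsup_n\Delta^{(n)}$ for every admissible instance. Unless $\mathrm P=\mathrm{PSPACE}$, it outputs at least $E-E^\varepsilon$ on infinitely many instances whose true value is $0$.

**Remark 12. (Constant Step-Sizes)** The small step in Lemma 7 serves only to separate the scores. Change its proof by setting $h_{ik}=4$ where $\lambda_{ik}>0$, and $h_{ik}=-5-z_k^{(0)}$ where $\lambda_{ik}<0$. The selected sets and the margin bound are unchanged.

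Now $h_{ik}+z_k^{(0)}+5$ lies in $[0,10]$ and is nonzero for at most $K+1$ experts per row. So (4) is positive whenever $u<1/(10(K+1))$. Theorems 8, 10 and 11 therefore hold at any such rational $u$, including $u=10^{-3}$ with $K\le98$. In this version we give up $u<\bar u$ and allow ties away from the Top-$K$ cutoff.

## 5 Stochastic Analysis via Frozen and Fresh Batches

### 5.1 Distributional Assumptions

The instances of Section 4 rely on loads that equal $L$ exactly. We now ask whether they are typical, and whether hardness survives sampling noise. We use a different model for each question.

- **Frozen batch.** The scores are drawn once and then held fixed. They are independent, the law of $\gamma_{ik}$ depends only on $k$, and each has a density on $(0,1)$ bounded by $\varphi$. This is the score distribution of Han and Zhong (2025, Section 5.2).
- **Fresh batches.** Every iteration draws $T$ new i.i.d. rows from a fixed, finitely supported law on softmax rows. Scores within a row may be dependent.

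### 5.2 Exact Balance for a Frozen Batch

The next proof combines the isolation argument (Mulmuley et al., 1987; Beier and Vöcking, 2006) with the birthday bound.

**Theorem 13. (Exact Balance Is Typical)** *Consider the frozen-batch model.*

*a. For each $u>0$, with probability at least $1-\varphi TE^2u$, iteration (1) reaches exact balance in fewer than $2E^2/u$ iterations.*

*b. With probability at least $1-(1+8\varphi E^2\ln T)/T$, we have $\bar u\le\rho$. On this event, every $u<\bar u$ gives exact balance.*

*Proof.* Fix $(i,k)$. Subtract the best value of a balanced assignment avoiding this pair from the best value of one using it. The result has the form $\gamma_{ik}-\beta_{ik}$, where $\beta_{ik}$ depends only on the other scores. It therefore lies in $[0,t]$ with probability at most $\varphi t$.

This difference equals the gap $\delta$ of Lemma 1 for any pair used by the best assignment and not by the second best. A union bound gives $\Pr(\delta\le t)\le\varphi TEt$. By Lemma 1,

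$$
\Pr(\rho<u)\le\varphi TE^2u.\tag{6}
$$

Theorem 5 now gives (a).

For (b), note that $T\ge2$, and put $B=\lfloor T(T-1)/(2\ln T)\rfloor\ge T^2/(8\ln T)$. Split $(-1,1)$ into $B$ equal intervals. If two of the i.i.d. gaps $\gamma_{i1}-\gamma_{i2}$ fall in the same interval, then $\bar u\le1/B$. By Maclaurin's inequality, the probability of no such collision is largest when the intervals are equally likely. Hence

$$
\Pr(\bar u>1/B)\le e^{-T(T-1)/(2B)}\le1/T.
$$

Adding (6) with $u=1/B$ bounds $\Pr(\bar u>\rho)$ as claimed. ∎

### 5.3 A Simulation That Tolerates Sampling Noise

For fresh batches, we need every expected load to stay away from $L$. We encode a bit by whether an expert is overloaded early or late within a period of three iterations.

A *monotone network* has a node set $V$, nonnegative even integer weights $\omega_{wv}$ (loops are allowed), and odd thresholds $0<\tau_v<\sum_w\omega_{wv}$. Its state $x^{(n)}\in\{0,1\}^V$ evolves by

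$$
x_v^{(n+1)}=1\quad\Longleftrightarrow\quad\sum_w\omega_{wv}x_w^{(n)}>\tau_v.
$$

Fix such a network and an initial state, and take $K=1$ and $u<1/24$. The experts are the pairs $(v,j)$ and three clock experts $c_j$, where $v\in V$ and $j\in\{0,1,2\}$. All congruences and all indices $j$ below are modulo $3$.

For each $\omega_{wv}>0$ and each $j$, there is a *wire* with tail $(w,j)$ and head $(v,j+1)$. The following table defines a bit $f_k^{(n)}$ for each expert and a bit $\chi^{(n)}$ for each wire.

| | $n\equiv j-1$ | $n\equiv j$ | $n\equiv j+1$ |
|---|---|---|---|
| $f^{(n)}$ for expert $(v,j)$ | $x_v^{(n+1)}$ | $1-x_v^{(n)}$ | $0$ |
| $f^{(n)}$ for expert $c_j$ | $0$ | $1$ | $0$ |
| $\chi^{(n)}$ for wire $(w,j)\to(v,j+1)$ | $0$ | $x_w^{(n)}$ | $1-x_v^{(n)}$ |

We intend expert $k$ to be overloaded when $f_k^{(n)}=1$ and underloaded otherwise. The intended biases are thus

$$
\hat p^{(0)}=0,\qquad\hat p_k^{(n+1)}=\hat p_k^{(n)}+u\big(1-2f_k^{(n)}\big).
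$$

Each token type has a mass, and a height for each expert. Unlisted heights are $0$. Here $\Lambda$ is any integer large enough to make all masses nonnegative.

| Type | Mass | Heights |
|---|---|---|
| wire $(w,j)\to(v,j+1)$ | $\omega_{wv}$ | $8$ on the tail, $7+2\chi^{(0)}$ on the head |
| clock | $3+3\sum_v\tau_v$ | $8,\ 22/3,\ 20/3$ on $c_0,c_1,c_2$ |
| anchor of $(v,j)$ | $\Lambda-\tau_v-\sum_w\omega_{vw}$ | $8$ on $(v,j)$ |
| anchor of $c_j$ | $\Lambda-1$ | $8$ on $c_j$ |

The score row of a type is $u$ times its heights, plus the constant that makes the row sum to one. This constant is positive, because the heights sum to less than $24$.

The masses total $E\Lambda$. We sample each type with probability proportional to its mass. Let $D_k^{(n)}$ be the mass routed to $k$ at $\hat p^{(n)}$, minus $\Lambda$. The expected load of $k$ at $\hat p^{(n)}$ is then $L(1+D_k^{(n)}/\Lambda)$.

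**Lemma 14. (Expected Loads Follow the Schedule)** *We have $D_k^{(n)}\ge1$ if $f_k^{(n)}=1$, and $D_k^{(n)}\le-1$ otherwise. For $k=(v,j)$,*

$$
D_k^{(n)}=-\tau_v+\sum_{\text{wires into }k}\omega\chi^{(n)}-\sum_{\text{wires out of }k}\omega\chi^{(n)},\tag{7}
$$

*where $\omega$ denotes the mass of the wire.*

*Proof.* For each $t\ge1$ with $t\equiv j$, exactly one of $f^{(t-1)},f^{(t)}$ equals $1$ for the expert $(v,j)$, and likewise for $c_j$. Hence every count $\sum_{t<n}f_k^{(t)}$ lies between $\lfloor(n-1)/3\rfloor$ and $\lfloor n/3\rfloor+1$. The coordinates of $\hat p^{(n)}$ thus differ by at most $4u$. All nonzero heights exceed $6$, so no type selects an expert of height $0$. In particular, each anchor selects its own expert.

Up to a common constant, the shifted clock heights are $(8,\frac{22}3,\frac{20}3)$, $(6,\frac{22}3,\frac{20}3)$ and $(6,\frac{16}3,\frac{20}3)$ for $n\equiv0,1,2$. So the clock type selects $c_{n\bmod3}$. That expert has $D=2+3\sum_v\tau_v$, and the other two have $D=-1$.

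For a wire $(w,j)\to(v,j+1)$, we have

$$
\chi^{(n+1)}-\chi^{(n)}=f_{\rm tail}^{(n)}-f_{\rm head}^{(n)}.
$$

Indeed, for $n\equiv j-1,\ j,\ j+1$, both sides equal $x_w^{(n+1)}$, $\ 1-x_v^{(n+1)}-x_w^{(n)}$ and $x_v^{(n)}-1$, respectively. Summing gives $\hat p_{\rm head}^{(n)}-\hat p_{\rm tail}^{(n)}=2u(\chi^{(n)}-\chi^{(0)})$. The head's shifted score minus the tail's is therefore $u(2\chi^{(n)}-1)$. So the wire selects its head if $\chi^{(n)}=1$ and its tail otherwise. This proves (7).

The right side of (7) is odd, so it remains only to check its sign.

- If $n\equiv j-1$, it equals $\sum_w\omega_{wv}x_w^{(n)}-\tau_v$. This is positive exactly when $x_v^{(n+1)}=1$.
- If $n\equiv j$ and $x_v^{(n)}=0$, it equals $\sum_w\omega_{wv}-\tau_v>0$.
- In all other cases, every incoming wire has $\chi^{(n)}=0$, so it is negative.

These cases agree with $f_k^{(n)}$. ∎

### 5.4 Hardness of Prediction with Fresh Batches

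**Theorem 15. (Hardness Survives Sampling)** *Fix $K\ge1$, a rational $u\in(0,1/(24K))$, and $\varepsilon\in(0,1/2)$. Consider the fresh-batch model, with the law listed explicitly, $T$ given in unary, and an iteration $N$ given in binary. It is PSPACE-hard to distinguish between:*

*a. with probability at least $0.99$, $\Delta^{(N)}\le\varepsilon L$;*

*b. with probability at least $0.99$, $\max_kA_k^{(N)}\ge(2-\varepsilon)L$.*

*Proof.* First take $K=1$, and let $(F,y)$ be an instance of Circuit Iteration.

**Network.** Represent each bit by a node for the bit and a node for its complement. De Morgan's laws give a layered AND/OR circuit for $F$ in this encoding. Close it into a cycle of $J$ layers by copying the outputs to the inputs.

Give every edge weight $2$. Give an OR gate threshold $1$, and an AND gate with $s$ inputs threshold $2s-1$. Start with the encoding of $y$ on layer $0$ and zeros elsewhere. At time $Jt$, layer $0$ encodes $F^t(y)$.

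Add a node $a$, initially $0$, that computes the OR of the uncomplemented nodes of layer $0$. Put $N=J2^r+1$. An orbit of $F$ that reaches $0$ does so within $2^r$ steps and stays there. So $x_a^{(N)}=0$ exactly when some $F^t(y)=0$.

Add a node $b$, initially $1$, with $\tau_b=1$, $\omega_{bb}=2$ and $\omega_{ab}=M$, where $M$ is chosen next. Then $x_b^{(n)}=1$ for all $n$.

**Expected loads.** Apply the construction of Section 5.3, and call the three wires of mass $M$ *heavy*. Let $C$ be the total mass of the clock type and all other wires. It does not depend on $M$. Choose an even $M\ge(C+1)/\varepsilon$ with $M=O(C)$, and set $\Lambda=M+C$. All masses are then nonnegative.

If $x_a^{(N)}=0$, every heavy wire has $\chi^{(N)}=0$. So $|D_k^{(N)}|\le C$ for all $k$. If $x_a^{(N)}=1$, then (7) gives $D_k^{(N)}=M+1$ for $k=(b,N+1)$.

**Sampling.** Choose a multiple $T$ of $E$ with $T\ge(E\Lambda)^2\ln(200E(N+1))$. It can be taken polynomial in the size of $(F,y)$.

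Evaluate batch $n$ at the deterministic vector $\hat p^{(n)}$. By Hoeffding's inequality, a given load differs from its mean by $L/\Lambda$ or more with probability at most $2e^{-2T/(E\Lambda)^2}$. With probability at least $0.99$, this happens for no expert and no $n\le N$. On that event, Lemma 14 shows that every load error has the intended sign. Induction then gives $p^{(n)}=\hat p^{(n)}$ for all $n\le N$.

On the same event, $x_a^{(N)}=0$ implies

$$
\Delta^{(N)}\le L(C+1)/\Lambda\le\varepsilon L,
$$

while $x_a^{(N)}=1$ implies

$$
\max_kA_k^{(N)}\ge L(1+M/\Lambda)\ge(2-\varepsilon)L.
$$

**General $K$.** Replace each expert by $K$ clones with the same heights, and renormalize the rows by an additive constant. The scores stay positive because $u<1/(24K)$. By induction, on the event above, clones have equal biases and each token selects the $K$ clones of its former choice. The loads and $L$ are unchanged. ∎

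Theorem 15 uses exponentially long horizons and scores that are dependent across experts. It is consistent with Han and Zhong's regret bound, which concerns independent scores and a linear update. We leave open whether the sign rule is hard to predict on fresh batches with independent scores.

## References

- Beier, R., and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35(4).
- Bertsekas, D. P. (1992). Auction algorithms for network flow problems: A tutorial introduction. *Computational Optimization and Applications* 1.
- Chatziafratis, V., Roughgarden, T., and Wang, J. R. (2019). On the computational power of online gradient descent. *COLT*. arXiv:1807.01280.
- DeepSeek-AI (2024). DeepSeek-V3 technical report. arXiv:2412.19437.
- Demange, G., Gale, D., and Sotomayor, M. (1986). Multi-item auctions. *Journal of Political Economy* 94(4).
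- Fearnley, J., and Savani, R. (2015). The complexity of the simplex method. *STOC*.
- Goldschlager, L. M. (1977). The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9(2).
- Goles, E., and Margenstern, M. (1997). Universality of the chip-firing game. *Theoretical Computer Science* 172.
- Goles, E., Montealegre, P., Salo, V., and Törmä, I. (2016). PSPACE-completeness of majority automata networks. *Theoretical Computer Science* 609.
- Han, X.Y., and Zhong, Y. (2025). A theoretical framework for auxiliary-loss-free load balancing of sparse mixture-of-experts in large-scale AI models. arXiv:2512.03915. Numbering follows the April 2026 version.
- Hernanz, M. (2026). Muon makes the first mixture-of-experts layer harder to balance. arXiv:2610.37914.
- Hou, Y., and Yurtsever, A. (2026). Rethinking MoE load balancing as feedback control. arXiv:2611.09252.
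- Jin, P., Qiu, Z., Wang, Z., et al. (2026). ID balancing: Stable training of extremely sparse MoE via PID-based load control. arXiv:2609.39137.
- Madhavan, A., Sherwood, T., and Strukov, D. (2014). Race logic: A hardware acceleration for dynamic programming algorithms. *ISCA*.
- McCulloch, W. S., and Pitts, W. (1943). A logical calculus of the ideas immanent in nervous activity. *Bulletin of Mathematical Biophysics* 5.
- Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7(1).
- Neitemeier, P., Li, J., Serra, A., Scholl, P., and Maskey, S. (2026). Exact quantile balancing and load-error injection for mixture-of-experts. arXiv:2609.28053.
- Shapley, L. S., and Shubik, M. (1971). The assignment game I: The core. *International Journal of Game Theory* 1.
- Wang, L., Gao, H., Zhao, C., Sun, X., and Dai, D. (2024). Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664.
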